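# The Optimal Complexity of Variance-Reduced Non-Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many stochastic gradients are needed to sample from a non-log-concave distribution to relative Fisher information $\varepsilon$. Suppose the gradients have variance $\sigma^2$ and are $L$-Lipschitz in mean square, and the initial KL divergence is at most $K$. The best previous bound is of order $KL^2d\sigma^2/\varepsilon^3$, which mini-batching attains without variance reduction. For $\sigma^2\ge L$, small $\varepsilon/L$, and every fixed dimension $d\ge31$, we prove that the minimax complexity is
$$\frac{\sigma^2}{\varepsilon}+K\min\Big\{\frac{\sigma^2}{\varepsilon},\ \frac{L\sigma}{\varepsilon^{3/2}}\Big\}$$
up to logarithms. The benefit of variance reduction begins at the threshold $\sigma^2\varepsilon\asymp L^2$. When the variance is large, the upper and lower bounds match up to universal constants, with no dependence on the dimension. The optimal algorithm in that regime also applies to posterior sampling with score-based priors.

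## 1 Introduction

Large-scale optimization and large-scale Bayesian inference use the same primitive, a cheap unbiased estimate of a gradient. Both fields need to know how many estimates a task requires, and how many can be saved by evaluating one random sample at several points, as variance reduction does.

In non-convex optimization the answer is known. Starting from an objective gap $\Delta$, stochastic gradient descent reaches $\|\nabla f\|^2\le\varepsilon$ with $O(\Delta L\sigma^2/\varepsilon^2)$ gradients. Under mean-squared smoothness, SPIDER and PAGE need only $O(\sigma^2/\varepsilon+\Delta L\sigma/\varepsilon^{3/2})$ [9, 11]. Arjevani et al. [1] proved that both rates are optimal.

The corresponding goal in sampling, proposed by Balasubramanian et al. [3], is relative Fisher information (FI) at most $\varepsilon$. For exact gradients there are nearly matching bounds in $\varepsilon$ [7, 8]. Stochastic gradients have been studied under log-concavity or isoperimetry, with sharp results in some cases [5, 15]. Without such structure, Sahin et al. [16] adapted momentum, STORM and PAGE to Langevin dynamics. Their best method, SL-VRLD, uses $O(1)$ gradients per iteration on average and $O(L^2d^2\sigma^2/\varepsilon^3)$ in total when $K=O(d)$. Stochastic gradient Langevin dynamics (SGLD) has the same total cost if its batch size is of order $\sigma^2/\varepsilon$ [3; 17, Appendix A.6]. To our knowledge, it was open whether variance reduction lowers the total cost at all.

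Two obstacles separate this problem from its optimization counterpart. First, Langevin iterates keep moving at equilibrium, and their gradients stay large, so the usual analysis of variance reduction loses its advantage. Second, the hard instances of [1] have very high dimension, while the reduction from optimization to sampling in [7] loses a factor of the dimension.

We overcome the first obstacle with a time-reversal argument and the second with a stochastic hard instance of constant dimension. Our contributions are the following.

- We give a variance-reduced Langevin algorithm whose cost is that of exact-gradient Langevin Monte Carlo, up to logarithms, plus the dimension-free term $O(\sigma^2/\varepsilon+KL\sigma/\varepsilon^{3/2})$.
- We prove a lower bound for all randomized algorithms, including those that reuse samples adaptively. It matches this term whenever $\sigma^2\varepsilon\ge L^2$.
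- Below that threshold, we match the lower bound in fixed dimension without using mean-squared smoothness. This determines how much that assumption is worth.
- We extend the first algorithm to inverse problems with a score-based generative model (SGM) as prior. The number of network evaluations does not depend on $\sigma$.

## 2 Preliminaries

### 2.1 Stationarity in Fisher Information

The target is a probability density $\pi\propto e^{-f}$ on $\mathbb R^d$. For a law $\mu$ with $\rho=d\mu/d\pi$, define
$$\mathrm{FI}(\mu\|\pi)=\mathcal J(\rho):=\int\frac{\|\nabla\rho\|^2}{\rho}\,d\pi=4\int\|\nabla\sqrt\rho\|^2\,d\pi .$$
This is the squared norm of the Wasserstein gradient of $\mathrm{KL}(\cdot\|\pi)$ at $\mu$. The functional $\mathcal J$ is convex and positively homogeneous.

### 2.2 Oracles and Complexity

A query to the oracle returns $\nabla f(x,\xi)$ for a point $x$ and a random seed $\xi$. We use the assumptions of [16].

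**Assumption 1.** $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** For all $x$, $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3.** For all $x,y$, $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2$.

Assumptions 2 and 3 imply Assumption 1. An algorithm knows $(d,L,\sigma,K,\varepsilon)$ and can sample from a law $\mu_0$ with $\mathrm{KL}(\mu_0\|\pi)\le K$. Throughout, $K\ge1$. The algorithm may draw independent seeds, which it sees only as labels, and may query any seed at any number of adaptively chosen points. It succeeds if the law $\mu$ of its output satisfies $\mathrm{FI}(\mu\|\pi)\le\varepsilon$.

Let $Q_{\rm ML}$ be the least worst-case expected number of queries needed to succeed under Assumptions 1 and 2, the *mean-Lipschitz* class. Let $Q_{\rm SL}$ be the same quantity under Assumptions 2 and 3, the *sample-Lipschitz* class.

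### 2.3 Langevin Diffusion with an Estimated Drift

Given a step size $\gamma$, gradient estimates $g_k$, and a Brownian motion $B$, set $x_0\sim\mu_0$ and
$$x_t=x_{k\gamma}-(t-k\gamma)g_k+\sqrt2\,(B_t-B_{k\gamma}),\qquad t\in[k\gamma,(k+1)\gamma].\tag{1}$$
Each $g_k$ may depend on the path up to time $k\gamma$ and on randomness independent of $B$. Write $\mu_t$ for the law of $x_t$, and $T=N\gamma$ for the horizon. Stopping at a uniform time in $[0,T]$ gives a sample from $\bar\mu_T=T^{-1}\int_0^T\mu_t\,dt$.

**Table 1.** Total number of stochastic gradients needed for $\mathrm{FI}\le\varepsilon$, when $\varepsilon\ll L\le\sigma^2$. Logarithms are omitted.

| Method | Class | Total computation |
|---|---|---|
| SGLD [3] | ML | $KL^2d\sigma^2/\varepsilon^3$ |
| ML-VRLD [16], $K=O(d)$ | ML | $L^2d^2\sigma^4/\varepsilon^4$ |
| SL-VRLD [16], $K=O(d)$ | SL | $L^2d^2\sigma^2/\varepsilon^3$ |
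| Theorem 2 | SL | $\sigma^2/\varepsilon+KL\sigma/\varepsilon^{3/2}+KL^2d/\varepsilon^2$ |
| Theorem 3, fixed $d$ | ML | $K\sigma^2/\varepsilon$ |
| Lower bound, $d\ge31$ | SL | $\sigma^2/\varepsilon+K\min\{\sigma^2/\varepsilon,\ L\sigma/\varepsilon^{3/2}\}$ |
| Lower bound, $d\ge31$ | ML | $K\sigma^2/\varepsilon$ |

## 3 Optimal Variance Reduction

Our main result is the following. All proofs are in Appendix B.

**Theorem 1.** *There are universal constants $c_0,c,C>0$, and constants $C_d$ depending only on $d$, with the following property. Let $d\ge31$, $\varepsilon\le c_0L$ and $\sigma^2\ge L$, and put*
$$Q_*=\frac{\sigma^2}{\varepsilon}+K\min\Big\{\frac{\sigma^2}{\varepsilon},\frac{L\sigma}{\varepsilon^{3/2}}\Big\}.$$

*(a) We have $cQ_*\le Q_{\rm SL}\le C_d\,Q_*\log^6(2KL/\varepsilon)$.*

*(b) If $\sigma^2\varepsilon\ge L^2d^2\log^4(2Ld/\varepsilon)$, then*
$$c\Big(\frac{\sigma^2}{\varepsilon}+\frac{KL\sigma}{\varepsilon^{3/2}}\Big)\le Q_{\rm SL}\le C\Big(\frac{\sigma^2}{\varepsilon}+\frac{KL\sigma}{\varepsilon^{3/2}}\Big).$$

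*(c) We have $cK\sigma^2/\varepsilon\le Q_{\rm ML}\le C_d\,(K\sigma^2/\varepsilon)\log^6(2KL/\varepsilon)$.*

**Remark 1.** In fixed dimension, mean-squared smoothness saves a factor $\min\{K,\,1+\sigma\sqrt\varepsilon/L\}$, up to logarithms. The threshold compares two lengths. A gradient of size $\sqrt\varepsilon$ changes the log-density by one over a distance $1/\sqrt\varepsilon$, while the noise of a sample persists over a distance $\sigma/L$. Reusing samples pays when the second length is the larger. Above the threshold, sampling has the same complexity as variance-reduced optimization, with $K$ in place of $\Delta$.

### 3.1 Dyadic Variance Reduction

Fix a depth $J$ and batch sizes $b_0,\dots,b_J$. If $2^J$ does not divide $k$, let $2^j$ be the largest power of two that does, and put $k'=k-2^j$. With fresh seeds at each iteration, define
$$g_k=\begin{cases}\displaystyle\frac1{b_J}\sum_{i=1}^{b_J}\nabla f(x_{k\gamma},\xi_k^i),&2^J\mid k,\\[2ex]\displaystyle g_{k'}+\frac1{b_j}\sum_{i=1}^{b_j}\big[\nabla f(x_{k\gamma},\xi^i_k)-\nabla f(x_{k'\gamma},\xi^i_k)\big],&\text{otherwise.}\end{cases}\tag{2}$$
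Nested and tree-based estimators of this kind come from optimization [2, 19]. The algorithm stores $O(J+1)$ vectors, and each batch can be accumulated one sample at a time.

**Theorem 2.** *Suppose Assumptions 2 and 3 hold and $\varepsilon\le L$. For suitable parameters, the process (1) with estimator (2) satisfies $\mathrm{FI}(\bar\mu_T\|\pi)\le\varepsilon$ and uses*
$$O\Big(\frac{\sigma^2}{\varepsilon}+\frac{KL\sigma}{\varepsilon^{3/2}}+\frac{KL^2d}{\varepsilon^2}\log^2\frac{2Ld}{\varepsilon}\Big)$$
*stochastic gradients. The implied constant is universal.*

The variance of (2) is governed by how far the process moves in a time $s$. Bounding the drift by its norm gives a squared distance of order $s^2Ld$, which is too large. Lemma 3 shows that the squared distance is at most of order
$$s\,\big(d+\text{decrease in KL}+\text{accumulated squared drift error}\big).$$
The last two terms can be summed along the path without a factor of $d$. The lemma is an entropy version of the forward–backward decomposition of Lyons and Zheng [12]. It requires the process to be neither stationary nor Markov.

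### 3.2 Multiscale Surrogates

Below the threshold we use a different algorithm. It builds a surrogate potential from estimated differences of $f$ on nested grids, computing each difference only when the path first needs it. The surrogate gradient is inaccurate, but its error is nearly the gradient of a bounded function. One rejection step at the end removes this error, and changes FI by only a constant factor. This stability is in the spirit of Holley and Stroock [10].

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\varepsilon\le L$. There is an algorithm that attains $\mathrm{FI}\le\varepsilon$ with at most*
$$C_d\,\frac{K(L+\sigma^2)}{\varepsilon}\log^6\frac{2KL}{\varepsilon}$$
*stochastic gradients in expectation.*

### 3.3 Lower Bounds

**Theorem 4.** *If $d\ge31$ and $\varepsilon\le c_0\min\{L,\sigma^2\}$, then $Q_{\rm SL}\ge cQ_*$ and $Q_{\rm ML}\ge cK\sigma^2/\varepsilon$.*

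The hard potential contains a long random valley, which has to be followed to its end. Hidden valleys go back to Vavasis [18] and Bubeck and Mikulincer [4]. Recent work shows that gradient descent is optimal in fixed dimension for exact oracles [14, 20], and we claim no priority for that case.

For stochastic oracles, every scale of the valley must be concealed, including scales where its slopes are steep. We do this with the Bernoulli masking of [1], applied separately to each cell at each scale. The low-temperature reduction of [7] then transfers the bound to sampling at only a constant loss.

## 4 Variance Reduction with an SGM Prior

In an inverse problem the target is a posterior $\pi\propto e^{-f-h}$. The likelihood potential $f$ is accessed through subsets of the measurements. The prior score $-\nabla h$ is replaced at iteration $k$ by a network output $\mathcal S_k$, which may include annealing and smoothing. We run (1) with drift estimate $g_k-\mathcal S_k(x_{k\gamma})$, where $g_k$ is given by (2). Define
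$$\bar\delta^2=\frac1N\sum_{k<N}\mathbb E\|\mathcal S_k(x_{k\gamma})+\nabla h(x_{k\gamma})\|^2 .$$

**Theorem 5.** *Let $f$ satisfy Assumptions 2 and 3, let $\nabla h$ be $L_h$-Lipschitz, and let $\varepsilon\le L_\pi:=L+L_h$. For suitable parameters, $\mathrm{FI}(\bar\mu_T\|\pi)\le\varepsilon+60\bar\delta^2$. The algorithm uses $N=O(KL_\pi^2d/\varepsilon^2)$ network evaluations and*
$$O\Big(\frac{\sigma^2}{\varepsilon}+\frac{KL\sigma}{\varepsilon^{3/2}}+N\log^2\frac{2L_\pi d}{\varepsilon}\Big)$$
*stochastic gradients. If $f$ is an average of $n$ accessible components, no variance bound is needed, and the first two terms become $n+KL\sqrt n/\varepsilon$.*

Under the score assumptions of [16], $\bar\delta^2$ is bounded by the smoothing, estimation and annealing errors that appear in their Theorem 4.

## 5 Conclusion

We have determined the complexity of Fisher information sampling with noisy gradients for both oracle classes of [16], up to logarithms, in every fixed dimension $d\ge31$. For large variance, the sample-Lipschitz bounds match up to universal constants in every dimension $d\ge31$.

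Our bounds do not match in dimensions below 31, or when $\sigma^2\ll L$. They also leave the dependence on growing $d$ undetermined outside the regime of Theorem 1(b).

# Appendix

## A DISCUSSION ON ASSUMPTIONS

- The upper bounds use little of the oracle model. Theorem 2 evaluates each seed at no more than two points, and Theorem 3 evaluates each seed once.
- The lower bounds permit unlimited adaptive reuse of seeds. Their stochastic gradients are gradients of sample functions, and the proofs remain valid if the oracle also returns the values of those functions.
- The constant $C_d$ in Theorem 3 grows at least exponentially with $d$. The constants in Theorems 2, 4 and 5 are universal. We have not optimized the number 31.

## B THEOREMS AND LEMMAS

### B.1 Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. In Section B.3.2 they may depend on $d$. Symbols introduced inside a proof are local to it.

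We write $\varphi$ for the tensor-product centered cubic B-spline. It is nonnegative, $C^2$, and supported on $[-2,2]^d$. It satisfies $\sum_{v\in\mathbb Z^d}\varphi(x-v)=1$ and $\sum_{v\in\mathbb Z^d} v\,\varphi(x-v)=x$.

### B.2 Lemmas

In Lemmas 1–3, $\nu\propto e^{-V}$ is a probability density and $\nabla V$ is $L_V$-Lipschitz. The first two lemmas are known.

**Lemma 1** ([3]). *Let $x_t=x_0-tg+\sqrt2B_t$ have law $\mu_t$, where $g$ is integrable and $B$ is independent of $(x_0,g)$. Then*
$$\frac{d}{dt}\mathrm{KL}(\mu_t\|\nu)\le-\frac34\mathrm{FI}(\mu_t\|\nu)+\mathbb E\|\nabla V(x_t)-g\|^2 .$$

**Lemma 2** ([6]). *For every law $\mu$, $\mathbb E_\mu\|\nabla V\|^2\le\mathrm{FI}(\mu\|\nu)+2dL_V$.*

**Lemma 3** (displacement). *Consider (1) with $\mathrm{KL}(\mu_0\|\nu)\le K$ and $\gamma L_V\le1/4$. Suppose that*
$$\mathcal G:=\gamma\sum_{k<N}\mathbb E\|g_k-\nabla V(x_{k\gamma})\|^2<\infty,$$
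*and put $\mathcal A=K+\gamma L_V^2dT+\mathcal G$. Then $\mathrm{FI}(\bar\mu_T\|\nu)\le15\mathcal A/T$. Moreover, whenever $T/s$ is a positive integer,*
$$D(s):=\sum_{0\le i<T/s}\mathbb E\|x_{(i+1)s}-x_{is}\|^2\le4dT+22s\mathcal A .$$

*Proof.* We first check finiteness. Integrating the smoothness inequality
$$e^{-V(x)+\langle v,\nabla V(x)\rangle}\le e^{-V(x-v)+L_V\|v\|^2/2}$$
in $x$ shows that $\nabla V$ is sub-Gaussian under $\nu$. The Donsker–Varadhan inequality then gives $\mathbb E\|\nabla V(x_0)\|^2<\infty$. By induction on $k$, all the $g_k$ and all increments of $x$ have finite second moments. Hence
$$\mathcal E_{a,b}:=\int_a^b\mathbb E\|g_{\lfloor t/\gamma\rfloor}-\nabla V(x_t)\|^2dt$$
is finite. Write $\mathcal E=\mathcal E_{0,T}$ and $\mathsf K(t)=\mathrm{KL}(\mu_t\|\nu)$.

Fix an interval $[a,b]$ of length $s$. Let $P$ be the law of our path on this interval. Let $R$ be the law of the stationary diffusion $dx_t=-\nabla V(x_t)dt+\sqrt2dB_t$ on the same interval. Girsanov's theorem and data processing give
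$$\mathrm{KL}(P\|R)\le\mathsf K(a)+\tfrac14\mathcal E_{a,b}.$$
In particular, $\mathsf K$ is finite at all times.

Let $R^+$ be $R$ with its initial marginal replaced by $\mu_a$. Let $R^-$ be $R$ with its terminal marginal replaced by $\mu_b$. The chain rule at each endpoint yields
$$\mathrm{KL}(P\|R^+)\le\tfrac14\mathcal E_{a,b},\qquad \mathrm{KL}(P\|R^-)\le\tfrac14\mathcal E_{a,b}+\mathsf K(a)-\mathsf K(b).$$
Consider the path functionals
$$Z^\pm=\pm(x_b-x_a)+\int_a^b\nabla V(x_t)\,dt .$$
Under $R^+$, $Z^+$ has law $\mathcal N(0,2sI)$. Since $R$ is reversible, $Z^-$ has the same law under $R^-$. Thus $\mathbb E_{R^\pm}\exp(\|Z^\pm\|^2/(8s))=2^{d/2}$, and Donsker–Varadhan gives
$$\mathbb E_P\|Z^\pm\|^2\le4sd+8s\,\mathrm{KL}(P\|R^\pm).$$
The integral cancels in $x_b-x_a=(Z^+-Z^-)/2$. Therefore
$$\mathbb E\|x_b-x_a\|^2\le4sd+2s\mathcal E_{a,b}+4s\big(\mathsf K(a)-\mathsf K(b)\big).$$
Summing over consecutive intervals,
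$$D(s)\le4dT+s(2\mathcal E+4K).\tag{3}$$

Within a step, $\mathbb E\|x_t-x_{k\gamma}\|^2$ increases with $t$. Using (3) with $s=\gamma$, we get
$$\mathcal E\le2\mathcal G+2\gamma L_V^2D(\gamma)\le2\mathcal G+8\gamma L_V^2dT+\tfrac14\mathcal E+\tfrac12K .$$
It follows that $\mathcal E+2K\le\frac{32}3\mathcal A$. Substituting into (3) proves the displacement bound. Finally, Lemma 1 and convexity give $\frac34T\,\mathrm{FI}(\bar\mu_T\|\nu)\le K+\mathcal E$, which proves the FI bound. $\square$

The next lemma combines stratified sampling with the median of means [13]. For a scalar estimator with a given *tolerance* $\tau$, its *excess* is $X=(|\text{error}|-\tau)_+$.

**Lemma 4.** *Let Assumptions 1 and 2 hold with $L=1$, and let $\delta\in(0,1/2)$. If $\|v-v'\|=r$, then $f(v)-f(v')$ can be estimated with $\mathbb EX^2\le\delta\tau^2$ using*
$$O\big((1+\sigma^2r^2/\tau^2+(r^2/\tau)^{2/3})\log(1/\delta)\big)$$
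*queries. For a partial derivative of $f$, the same guarantee costs $O((1+\sigma^2/\tau^2)\log(1/\delta))$ queries.*

*Proof.* Cut the segment into $n$ equal pieces, query a uniform point of each, and average the inner products with $v-v'$. The result is unbiased and has variance at most $r^2(\sigma^2+r^2/n^2)/n$. Choose $n$ so that this is at most $\tau^2/16$. For a partial derivative, use an ordinary average with the same variance bound.

Take the median of $2m+1$ independent copies, where $m\ge1$. For $a\ge1$, its error exceeds $a\tau$ with probability at most
$$2^{2m+1}(16a^2)^{-m-1}\le(2a)^{-2m-2}.$$
Integration gives $\mathbb EX^2\le4^{-m}\tau^2$. $\square$

**Lemma 5.** *Let $U$ be uniform on $M$ values and independent of all other randomness. A procedure accesses $U$ only through guesses "is $U=u$?", until a guess is correct or the procedure asks to be told $U$. Then the probability of a correct guess is at most $2/M$ times the expected number of guesses.*

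*Proof.* Condition on all other randomness. Let $k\le M$ be the number of distinct values tried when every answer is "no". A correct guess has probability $k/M$. The expected number of guesses is at least $M^{-1}\sum_{i=1}^M\min\{i,k\}\ge k/2$. $\square$

### B.3 Theorems

#### B.3.1 Proof of Theorems 2 and 5 (dyadic variance reduction)

Theorem 2 is the case $h=0$, $\mathcal S_k=0$ of Theorem 5. We prove the bound $600\varepsilon+60\bar\delta^2$, after which it suffices to replace $\varepsilon$ by $\varepsilon/600$.

**Parameters.** Set $T=K/\varepsilon$. Let $N$ be the least power of two for which $\gamma=T/N\le\varepsilon/(4L_\pi^2d)$, and put $s_j=2^j\gamma$. Let $J$ be the largest $j\ge0$ with
$$s_j\le\min\{T,\sigma/(L\sqrt\varepsilon)\},$$
or $J=0$ if there is none. Let $\Lambda$ be the number of $j<J$ with $s_j<d/\varepsilon$, so that $\Lambda=O(\log(2L_\pi d/\varepsilon))$. Choose $b_J=\max\{1,\lceil\sigma^2/\varepsilon\rceil\}$ and
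$$b_j=\Big\lceil L^2s_j\Big(250\sqrt{s_js_J}+\frac{\Lambda d}{\varepsilon}\mathbf 1\{s_j<d/\varepsilon\}\Big)\Big\rceil,\qquad j<J .$$
Splitting the levels at $s_j=d/\varepsilon$ and summing geometric series gives
$$\sum_{j<J}\frac{L^2s_j}{b_j}\le\frac{2\varepsilon}{d},\qquad\sum_{j<J}\frac{L^2s_j^2}{b_j}\le\frac1{100}.\tag{4}$$

**Accuracy.** Let $e_k=g_k-\nabla f(x_{k\gamma})$. If $2^J\mid k$, then $\mathbb E\|e_k\|^2\le\varepsilon$. Otherwise $e_k-e_{k'}$ has conditional mean zero, and Assumption 3 gives
$$\mathbb E\|e_k\|^2\le\mathbb E\|e_{k'}\|^2+\frac{L^2}{b_j}\mathbb E\|x_{k\gamma}-x_{k'\gamma}\|^2 .$$
When this recursion is unrolled, the term created at $k$ appears for exactly the $2^j$ indices in $[k,k+2^j)$. Also, $[k'\gamma,k\gamma]$ is one of the intervals defining $D(s_j)$. Thus
$$\gamma\sum_{k<N}\mathbb E\|e_k\|^2\le\varepsilon T+\sum_{j<J}\frac{L^2s_j}{b_j}D(s_j).\tag{5}$$

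We may assume $\bar\delta<\infty$. All second moments are then finite, by induction as in Lemma 3. Apply that lemma with $V=f+h$. By (4), the right side of (5) is at most $9K+0.22\mathcal A$. Consequently,
$$\mathcal A\le2K+2(9K+0.22\mathcal A)+2T\bar\delta^2 .$$
Hence $\mathcal A\le40K+4T\bar\delta^2$, and $\mathrm{FI}(\bar\mu_T\|\pi)\le600\varepsilon+60\bar\delta^2$.

**Cost.** Since $s_J\ge\frac12\min\{T,\sigma/(L\sqrt\varepsilon)\}$, the first case of (2) costs
$$b_JT/s_J\le N+2\sigma^2/\varepsilon+2TL\sigma/\sqrt\varepsilon$$
queries in total. A level $j<J$ occurs $T/(2s_j)$ times and costs $2b_j$ each time. If $J\ge1$, these levels together cost at most
$$2N+625\,TL^2s_J+TL^2\Lambda^2d/\varepsilon,$$
and in that case $s_J\le\sigma/(L\sqrt\varepsilon)$. This gives the stated bound.

For a finite sum, use the exact gradient in the first case of (2) and choose the parameters with $\sigma^2=n\varepsilon$. The argument is otherwise unchanged. $\square$

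#### B.3.2 Proof of Theorem 3 (multiscale surrogates)

Rescale space so that $L=1$ and $\varepsilon\le1$. Constants may depend on $d$, and it suffices to attain $\mathrm{FI}\le C\varepsilon$.

**Step 1: A multiscale expansion.** Put $J=\lceil\log_2(2/\sqrt\varepsilon)\rceil$. For $-J\le j\le J$ and $v\in2^j\mathbb Z^d$, define
$$\varphi_{j,v}(x)=\varphi(2^{-j}(x-v)),\qquad f_j=\sum_vf(v)\varphi_{j,v}.$$
The splines reproduce affine functions, so $\|\nabla f_{-J}-\nabla f\|\le C2^{-J}\le C\sqrt\varepsilon$.

For $j<J$, a level-$j$ *edge* is a pair $e=(v,v')\in2^j\mathbb Z^d\times2^{j+1}\mathbb Z^d$ with $\psi_e:=\varphi_{j,v}\varphi_{j+1,v'}\not\equiv0$. Set $\Psi_e=\nabla\psi_e$. A level-$J$ edge is a pair of points of $2^J\mathbb Z^d$ whose splines overlap, and for it we set $\Psi_e=\varphi_{J,v'}\nabla\varphi_{J,v}$.

Write $\Delta_e=f(v)-f(v')$. Summing over the edges of a level $j<J$ gives $\sum_e\Delta_e\psi_e=f_j-f_{j+1}$. Summing over level $J$ gives $\sum_e\Delta_e\Psi_e=\nabla f_J$. Therefore
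$$\nabla f_{-J}=\sum_{\text{all }e}\Delta_e\Psi_e .\tag{6}$$
At level $j$ we have $\|v-v'\|\le C2^j$ and $\|\Psi_e\|\le C2^{-j}$. Call $e$ *active* at $x$ if the supports of both its splines contain $x$. At most $C$ edges per level are active at any point.

**Step 2: The surrogate.** We use the following independent estimates from Lemma 4, with a common $\delta$ chosen below.

- For each edge with $j\ge0$, take a *cheap* estimate $\tilde\Delta_e$ with tolerance $\tau_j=1/J$.
- For each $z\in\mathbb Z^d$, take cheap estimates of the coordinates of $\nabla f(z)$ with tolerance 1, forming a vector $\tilde g(z)$. For an edge with $j<0$, put $\tilde\Delta_e=\langle\tilde g(\lfloor v\rfloor),v-v'\rangle$. Its error is at most $\tau_j:=C2^j$ plus $C$ times the sum of the excesses of these coordinates.
- For each edge with $j<J$, take a *precise* estimate $\hat\Delta_e$ with tolerance $\eta_j=2^j\sqrt\varepsilon/J$.

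In the analysis, all estimates are drawn in advance, and we call this collection $\omega$. The algorithm computes an estimate when it first needs it and then stores it.

For $j<J$, let $c_e$ be $\tilde\Delta_e-\hat\Delta_e$ clipped to $[-\tau_j-\eta_j,\tau_j+\eta_j]$. At level $J$, put $c_e=0$. Define
$$u=\sum_e\tilde\Delta_e\Psi_e,\qquad w=\sum_{e:\,j<J}c_e\psi_e,\qquad V=f+w .$$
The $\psi_e$ of each level sum to one. So for every $\omega$,
$$|w|\le w_*:=\sum_{j<J}(\tau_j+\eta_j)\le C .$$
Also, $\nabla V$ is Lipschitz with a deterministic constant $L_V=C/\varepsilon\ge1$.

Set $T=K/\varepsilon$, and let $N$ be the least power of two with $\gamma=T/N\le\varepsilon/(4dL_V^2)$. One *attempt* runs (1) with $g_k=u(x_{k\gamma})$, picks a uniform time $t$, and accepts $x_t$ with probability $e^{w(x_t)-w_*}$. The algorithm repeats independent attempts, each with a new $\omega$, until one is accepted.

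**Step 3: Accuracy.** By (6),
$$u-\nabla V=\nabla f_{-J}-\nabla f+\sum_e(\tilde\Delta_e-c_e-\Delta_e)\Psi_e .$$
For $j<J$, the coefficient of $\Psi_e$ has absolute value at most
$$|\hat\Delta_e-\Delta_e|+(|\tilde\Delta_e-\hat\Delta_e|-\tau_j-\eta_j)_+ .$$
This is at most $\eta_j$ plus $C$ times the excesses involved. At level $J$, the coefficient is at most $\tau_J$ plus one excess. Thus
$$\|u(x)-\nabla V(x)\|\le C\sqrt\varepsilon+C2^J\sum X_i,$$
where the sum has at most $CJ$ terms, all attached to edges active at $x$.

Let $I$ be the set of estimates attached to an edge that is active at some iterate. Then $|I|\le CNJ$. The event $\{i\in I\}$ is independent of estimate $i$, because the path does not use that estimate before the event occurs. Hence $\mathbb E\sum_{i\in I}X_i^2\le CNJ\delta$. With $\delta=\varepsilon^2/(NJ^3)$, we obtain
$$\mathbb E\|u(x_{k\gamma})-\nabla V(x_{k\gamma})\|^2\le C\varepsilon\quad\text{for every }k<N .$$

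Apply Lemma 3 conditionally on $\omega$, with target $\nu^\omega\propto\pi e^{-w}$. The initial divergence is at most $K+2w_*$, so $\mathbb E_\omega\mathcal A\le CK$. This gives
$$\mathbb E_\omega\mathrm{FI}(\bar\mu_T^\omega\|\nu^\omega)\le C\varepsilon,\qquad\mathbb E_\omega D(s)\le CT\quad(s\le1/\varepsilon).\tag{7}$$

The output has density $\mathbb E_\omega\rho_\omega/Z$ relative to $\pi$. Here $\rho_\omega=e^{w-w_*}\bar\mu_T^\omega/\pi$, and $Z\ge e^{-2w_*}$ is the acceptance probability. The function $\rho_\omega$ is proportional to $\bar\mu_T^\omega/\nu^\omega$, and $e^{w-w_*}\le1$. Therefore $\mathcal J(\rho_\omega)\le\mathrm{FI}(\bar\mu_T^\omega\|\nu^\omega)$. By convexity, homogeneity and (7), the output has $\mathrm{FI}\le C\varepsilon$.

**Step 4: Cost.** The expected number of attempts is at most $C$, so consider one attempt. Evaluating $w$ at its final point costs at most $C(1+\sigma^2)\varepsilon^{-1}J^3\log(1/\delta)$.

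Along the path, only cheap estimates are computed. Divide $[0,T]$ into $2^{\lceil\log_2K\rceil}$ equal windows, each of length at most $1/\varepsilon$. Fix $j\ge0$ and split the iterates of each window into consecutive groups. A new group starts at the first iterate farther than $2^j$ from the start of the current group.

The interval between two successive starts in a window is a union of at most $2\log_2N$ dyadic intervals. Different pairs of successive starts use different dyadic intervals. By Cauchy–Schwarz and (7), the squared distances between successive starts have expected sum at most $CT\log^2N$. The expected number of groups is therefore at most
$$2K+C4^{-j}T\log^2N .$$

Each group needs at most $C$ cheap estimates of level $j$, and each costs at most $C(1+\sigma^2)4^jJ^2\log(1/\delta)$. For $j=0$, the same bound covers the vectors $\tilde g(z)$, and hence all negative levels. Summing over $0\le j\le J$ and using $4^J\le16/\varepsilon$, the expected cost is at most
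$$C(1+\sigma^2)\,T\,J^3\log^2N\,\log(1/\delta).$$
Each of $J$, $\log N$ and $\log(1/\delta)$ is at most $C\log(2K/\varepsilon)$. $\square$

#### B.3.3 A hard family in dimension 31

**Proposition 1.** *For every $T\ge C$ and $p\in(0,1]$, there is a random instance consisting of a function $F:\mathbb R^{31}\to\mathbb R$, an unbiased oracle $\nabla F(\cdot,\xi)$, and a set $\Sigma$. Every realization satisfies (i)–(iii).*

*(i) $\nabla F$ is $C$-Lipschitz, $F\le C$ on $[0,1]^{31}$, and $F(x)\ge\|x\|-4T$ everywhere.*

*(ii) $\|\nabla F\|\ge c$ outside $\Sigma$.*

*(iii) The oracle satisfies Assumptions 2 and 3 with $\sigma^2=L^2=C/p$.*

*Moreover, on average over the instance:*

*(iv) An algorithm that makes $n$ queries in expectation outputs a point of $\Sigma$ with probability at most $C(1+pn)/T$.*

*Proof.* Write $x=(t,z)$ with $z=(z^1,z^2)\in\mathbb R^{15}\times\mathbb R^{15}$. We call $t$ *time* and $z^1,z^2$ the *halves* of $z$. The function will increase with time, except near a valley in which it decreases. The valley lies inside nested regions that are flat in $z$, and these hide its position.

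**Step 1: Scales.** Fix a large universal constant $T_*$. Choose $J\ge1$ and $T_0\in[T_*,T_*^{5/4})$ such that $T_j=T_0^{(5/4)^j}$ satisfies $T_J=T$. Put $R_j=\sqrt{T_{j+2}}$ for $j\ge-2$. Then
$$R_{j-2}=\sqrt{T_j},\qquad R_j/R_{j-1}=T_j^{5/32},\qquad R_j/T_{j-1}=T_j^{-3/160}.$$
For $j\ge1$, define
$$\mathcal U_j=\{u\in25R_{j-1}\mathbb Z^{15}:\|u\|\le R_j/8\},\qquad n_j=\Big\lfloor\frac{T_j-3R_j}{T_{j-1}+3R_j}\Big\rfloor .$$
We have $1-7T_j^{-3/160}\le n_jT_{j-1}/T_j\le1$. For large $T_*$, therefore,
$$|\mathcal U_j|\ge cT_j^{75/32},\qquad \frac{T_j}{2T_0}\le n_1\cdots n_j\le T_j .\tag{8}$$

**Step 2: Wells.** For a height $h>0$, a center $y\in\mathbb R^{30}$ and a radius $\alpha\ge0$, define the *well*
$$W[h,y,\alpha](z)=\frac{(h-q)_+^2}{h},\qquad q=(\|z-y\|-\alpha)_+^2 .$$
Set $W=0$ when $h=0$. A well equals $h$ on the ball $B(y,\alpha)$ and vanishes outside $B(y,\alpha+\sqrt h)$. Its parameters will be functions of time with Lipschitz derivatives, satisfying
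$$0\le\dot h\le2\min\{1,\sqrt h\},\quad|\ddot h|\le2,\quad\|\dot y\|+|\dot\alpha|\le C,\quad\sqrt h\,(\|\ddot y\|+|\ddot\alpha|)\le C.\tag{9}$$

On $\{q<h\}$ we have $\partial_hW=1-q^2/h^2$ and $\partial_qW=-2(1-q/h)$. The second derivatives in $(h,q)$ are at most $2/h$ in absolute value. On the same set, (9) gives $\|\nabla q\|\le C\sqrt h$ and $\|\nabla^2q\|\le C$ almost everywhere, with derivatives taken in $(t,z)$. The gradient of $W$ is continuous across $q=h$ and $h=0$. Hence
$$\|\nabla W\|\le C\sqrt h,\qquad\nabla W\text{ is }C\text{-Lipschitz}.\tag{10}$$

**Step 3: The function.** Form an ordered tree of *blocks*. The root $o$ has level $J$, each block of level $j\ge1$ has $n_j$ children, and the leaves have level 0.

Each block $v$ has a center $a_v$ and an exit $b_v$ in $\mathbb R^{30}$, with $a_o=0$. A block of level $j\ge1$ owns $n_j+1$ *offsets of level $j$*, each uniform on $\mathcal U_j\times\mathcal U_j$. Adding them to $a_v$ gives the centers of its children and its exit $b_v$. All offsets are independent. For a leaf, $b_v=a_v$.

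Let $\chi$ be a smooth nondecreasing function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $\theta(s)$ equal $0$ for $s\le0$, $s^2$ for $0\le s\le1$, and $2s-1$ for $s\ge1$. Each block has a start time $t_v$, determined below, with $t_o=0$. For a block $v$ of level $j$, put
$$h_v(t)=\theta(t-t_v),\qquad\alpha_v(t)=R_j\,\chi\Big(\frac{t-t_v-1}{R_j-1}\Big),\qquad\eta_v(t)=\chi\Big(\frac{t-t_v-T_j}{R_{j+1}}\Big).$$
For the root, use instead $h_o(t)=\theta(t)-\theta(t-T)$ and $\eta_o=0$.

We define functions $H_v(t,z)$ recursively. They vanish for $t\le t_v$. For a leaf, $H_v=W[h_v,a_v,0]$. A block of level $j\ge1$ follows this schedule from time $t_v$:

1. Wait at $a_v$ for time $R_j$.
2. For each child $u$ in order, move to $a_u$ and then visit $u$. The visit ends at $b_u$.
3. Move to $b_v$ and wait there forever.

During waits and moves, $H_v=W[h_v,y(t),0]$, where $y(t)$ is the current position. A move lasts $2R_j$. The first half of $y$ changes during the first $R_j$ units of time, and the second half during the rest. Both changes are interpolated by $\chi$.

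A visit to $u$ starts at $t_u$, which defines $t_u$, and lasts $T_{j-1}+R_j$. During the visit,
$$H_v=(1-\eta_u)\big(W[h_v-h_u,a_u,\alpha_u]+H_u\big)+\eta_u\,W[h_v,b_u,0].\tag{11}$$
We call the first well in (11) the *fence* of $u$. The fence *expands* until $t_u+R_{j-1}$, while $u$ is waiting. It is then *static* until $t_u+T_{j-1}$, and afterwards it *fades*. By the choice of $n_j$, every level-$j$ block reaches its exit within time $T_j$. So $H_u=W[h_u,b_u,0]$ during the fade.

Consecutive pieces join in a $C^1$ manner, and $0\le H_v\le h_v$. Until the visit to a level-$j$ block $v$ ends, we have $h_v\le4T_j=4R_{j-2}^2$. For the root this holds at all times. The wells of $v$ therefore satisfy (9). For large $T_*$, induction also shows that during this period
$$\operatorname{supp}H_v(t,\cdot)\ \cup\ B(b_v,2R_{j-1})\ \subset\ B(a_v,R_j/2).\tag{12}$$
Indeed, the centers of the wells of $v$ lie within $R_j/4$ of $a_v$, and their supports have radius at most $R_{j-1}+2R_{j-2}$.

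Finally, set
$$A(t,z)=\theta(t)-t+\sqrt{1+(\|z\|-\alpha_o(t))_+^2},\qquad F=A-H_o,$$
and let $\Sigma=[T,T+1]\times\bar B(b_o,\sqrt{2T})$.

**Step 4: Proof of (i) and (ii).** The two bounds on $F$ follow from $0\le H_o\le2T$, $\alpha_o\le T$ and $\theta(t)-t\ge|t|-1$. For the remaining claims, continuity lets us ignore the finitely many times at which a formula changes.

Fix $t>R_J$. Starting at the root, descend into the child being visited whenever its fence is static. Let $v$ be the block at which the descent stops, and let $j$ be its level. Near time $t$,
$$F=t-H_v+\Gamma(z),$$
where $\Gamma$ collects $A-t$ and the static fences. By (12), the terms of $\Gamma$ vary on disjoint sets, and $\Gamma$ is constant near the support of $H_v(t,\cdot)$.

The function $H_v$ is now a single well, or is given by (11) during an expansion or a fade. It involves at most three wells. In a fade, $|\dot\eta_u|\sqrt{T_j}+|\ddot\eta_u|T_j\le C$. So (10) bounds the Hessian of $F$ by $C$. The same bound is immediate for $t\le R_J$, which proves (i).

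We turn to (ii). We have $\partial_tF\ge1$ in each of these cases:

- $t\ge T$ and $(t,z)\notin\Sigma$;
- $H_v(t,z)=0$, since a nonnegative $C^1$ function has zero gradient at its zeros;
- a child $u$ is fading and $\|z-b_u\|\ge\sqrt{h_v}$, since then $\partial_tH_v\le0$.

In all other cases, $\nabla F=\nabla(t-H_v)$. By (12), a fading fence is constant near $z$. The other wells share one center $y$, so their $z$-gradients point in the same direction. Put $r=\|z-y\|$ and $g=\|\nabla_zH_v\|$. We claim that
$$\partial_tH_v\le Cg\,(1+1/r)\quad(r>0),\qquad\partial_tH_v\ge2-C(g+r)\quad(r\le1).\tag{13}$$
There are three contributions to $\partial_tH_v$.

*Motion.* Changes of $y$ and $\alpha$ contribute at most $Cg$ in absolute value. This follows from (9), because the $z$-gradients do not cancel.

*Growth.* Each well contributes $\dot h\,\partial_hW$, multiplied by its weight in (11) where applicable. The weighted sum of the rates $\dot h$ is 2. A well with $\dot h\ne0$ has $\alpha=0$, and for such a well
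$$0\le\partial_hW\le2\Big(1-\frac{r^2}h\Big)_+=\frac{\|\nabla_zW\|}{2r},\qquad\dot h\,(1-\partial_hW)\le2\sqrt h\min\Big\{1,\frac{r^4}{h^2}\Big\}\le2r .$$
The total growth contribution therefore lies between $2-4r$ and $g/r$.

*Fading.* Differentiating $\eta_u$ contributes
$$\dot\eta_u\big(W[h_v,b_u,0]-W[h_u,b_u,0]-(h_v-h_u)\big)=-\dot\eta_u\int_{h_u}^{h_v}\min\{1,r^4/h^2\}\,dh,$$
which lies in $[-Cr^2,0]$.

This proves (13). For a small constant $c_1$, it gives $\partial_tF\le-1/2$ when $r,g\le c_1$. For a smaller constant $c_2$, it gives $\partial_tF\ge1/2$ when $r\ge c_1$ and $g\le c_2$. In the remaining case, $\|\nabla_zF\|=g\ge c_2$.

For $t\le R_J$, apply the same argument to
$$t-F=2t-\theta(t)-\sqrt{1+(r-\alpha_o)_+^2}+W[\theta(t),0,0],\qquad r=\|z\|.$$
This function is radially nonincreasing. Its growth rates $2-\dot\theta$ and $\dot\theta$ sum to 2. The first rate vanishes unless $t<1$. In that case $g\ge r/(1+r)$, so this rate is at most $2g(1+1/r)$. Thus (13) holds again, and (ii) follows.

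**Step 5: The oracle.** Define
$$H^{(j)}=\sum_{v\text{ of level }j}(1-\eta_v)\Big(H_v-\sum_{u\text{ child of }v}(1-\eta_u)H_u\Big).$$
Since $\eta_v=0$ during the visits to the children of $v$, these functions telescope to $H_o=\sum_{j=0}^JH^{(j)}$. At any time, $H^{(j)}$ consists of at most two weighted wells. By (10),
$$|H^{(j)}|\le CT_j,\qquad\|\nabla H^{(j)}\|\le C\sqrt{T_j},\qquad\nabla H^{(j)}\text{ is }C\text{-Lipschitz}.$$

For $m\in\mathbb Z^{31}$, put $G_{j,m}(x)=\varphi(x/\sqrt{T_j}-m)H^{(j)}(x)$. Call the support of this spline a *cell of level $j$*. The gradient of $G_{j,m}$ is $C$-Lipschitz and has norm at most $C\sqrt{T_j}$.

A seed is a family of independent bits $\xi_{j,m}$ with means $p_j=\min\{1,2^jT_jp\}$. Set
$$F(x,\xi)=A(x)-\sum_{j,m}\frac{\xi_{j,m}}{p_j}G_{j,m}(x).$$
This oracle is unbiased. Each point lies in at most $C$ cells per level, and $\operatorname{Var}(\xi_{j,m}/p_j)\le(2^jT_jp)^{-1}$. The gradient variance is thus at most $C\sum_j2^{-j}/p\le C/p$. Likewise,
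$$\mathbb E\|\nabla F(x,\xi)-\nabla F(x',\xi)\|^2\le C\Big(1+\sum_j\frac1{2^jT_jp}\Big)\|x-x'\|^2\le\frac Cp\|x-x'\|^2 .$$
This proves (iii).

**Step 6: Proof of (iv).** A cell is *opened* the first time it is queried with a seed whose bit for that cell is 1. A query examines at most $C$ bits per level. A bit examined for the first time is independent of the past. Hence
$$\mathbb E[\text{number of opened cells of level }j]\le Cp_jn.\tag{14}$$
All answers are determined by the examined bits and by $H^{(j)}$ on the opened cells of each level $j$. We show how to compute the latter by guessing offsets.

List the centers and exits in the order in which the schedule reaches them, counting each leaf once. Call these labelled points $y_0=a_o,y_1,\dots,y_M=b_o$. For $k\ge1$, $y_k=a_v+U_k$, where $U_k$ is an offset and $v$ is its owner. Unfolding $a_v$ expresses $y_k$ as a sum of offsets. We call this the *chain* of $y_k$ and read it from the root downward. Along a chain, the indices increase and the levels strictly decrease.

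The simulator maintains a *frontier* $\kappa$, initially 0, and knows $U_1,\dots,U_\kappa$.

Treat the two parts of each move as separate wells. Then at most $C$ wells of $H^{(j)}$ are present in the time range of a level-$j$ cell. Each has an *anchor* $y_k$ with two properties:

- A specified half of the well's center equals that half of $y_k$.
- The well is determined by $y_k$ and its neighbors in the list.

The anchor is the starting point for the first part of a move, the destination for the second part, and the center for every other well. It is always a center or an exit of a block of level $j$ or $j-1$.

When a level-$j$ cell is opened, process each of these wells as follows. While $\kappa<k$, let $U_l$ be the first offset in the chain of $y_k$ with $l>\kappa$, and let $i$ be its level. The center of its owner is known. We have $i\ge j-1$, and $i\ge j$ if the well is a fence. Therefore, in the specified half:

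- the cell has radius at most $8R_{j-2}\le8R_{i-1}$;
- the support of the well has radius at most $3R_{i-1}$;
- the later offsets in the chain have total norm at most $R_{i-1}$.

If the well meets the cell, the specified half of $U_l$ must thus lie in a known ball of radius $12R_{i-1}$. This ball contains at most one point of $\mathcal U_i$, and the simulator guesses that point. If there is no such point or the guess is wrong, the well vanishes on the cell, and its processing ends. If the guess is correct, advance $\kappa$ to $l$ and continue. Once $\kappa\ge k$, advance $\kappa$ to at least $\min\{k+1,M\}$. The well is then known.

When the algorithm stops, make one last guess if $\kappa<M$. Guess the point of $\mathcal U_J$ nearest to the first half of the output, for the first half of $U_M=b_o$. If the output lies in $\Sigma$, this guess is correct and the frontier reaches $M$.

Let $\Phi$ be the final number of leaves among $y_1,\dots,y_\kappa$. By (8), an output in $\Sigma$ forces $\Phi\ge cT$. We bound $\mathbb E\Phi$ by considering the two ways the frontier advances.

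First, an advance from $k$ to $k+1$ without a guess gains at most one leaf. It gains a leaf only if $y_k$ is the center of a block of level 0 or 1. The opened cell then has level at most 2. By (14), these advances contribute at most $Cpn$ in expectation.

Second, a correct guess at level $i$ moves the frontier within the block that owns the offset. It gains at most $T_i$ leaves. Each opened cell of level at most $i+1$ causes at most $C$ guesses at level $i$, and other cells cause none. By (14), the expected number of level-$i$ guesses, apart from the last guess, is at most $C2^iT_{i+1}pn$.

Apply Lemma 5 to each half of each offset and use (8). We obtain
$$\mathbb E\Phi\le Cpn+Cpn\sum_{i=1}^J\frac{2^iT_iT_{i+1}}{|\mathcal U_i|}+\frac{2T}{|\mathcal U_J|}\le C+Cpn\Big(1+\sum_{i\ge1}2^iT_i^{-3/32}\Big).$$
The series is bounded by a universal constant, because $T_i$ grows doubly exponentially. Markov's inequality proves (iv). $\square$

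#### B.3.4 Proof of Theorem 4 (lower bounds)

Consider a successful algorithm that makes at most $n$ queries in expectation on every instance.

**The term $\sigma^2/\varepsilon$.** Put $s=1/(4\sqrt\varepsilon)$ and $p=16\varepsilon/\sigma^2$. Take $\pi_\pm=\mathcal N(\pm se_1,s^2I)$ and $\mu_0=\mathcal N(0,s^2I)$, so the initial divergence is $1/2$. Use the oracles
$$x/s^2\mp\xi e_1/(sp),\qquad\xi\sim\mathrm{Bernoulli}(p).$$
For small $c_0$, they satisfy all three assumptions.

By the Gaussian log-Sobolev inequality and Pinsker's inequality, each output law is within $1/8$ of its target in total variation. The two targets are more than $2/3$ apart. On the other hand, the two runs can be coupled to agree until a seed with $\xi=1$ is queried, which has probability at most $pn$. Hence $pn\ge1/3$, and $n\ge\sigma^2/(48\varepsilon)$.

**The term proportional to $K$.** Take $F$ from Proposition 1, and let $c_1$ be the constant in (ii). For $\lambda\ge1$, define
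$$f(x)=\lambda F(x/\ell),\qquad\ell=\frac{c_1\lambda}{2\sqrt\varepsilon},\qquad p=\frac{C_1\varepsilon}{\sigma^2},\qquad T=\frac{K}{C_2\lambda},$$
and rescale the oracle in the same way. Here $C_1,C_2$ are large constants, and $p\le1$ for small $c_0$.

We may assume that $T$ exceeds a sufficiently large universal constant. Otherwise the desired bound (15) below already follows from the first part.

The rescaled instance has the following properties.

- The gradient satisfies $\|\nabla f\|\ge2\sqrt\varepsilon$ outside $\ell\Sigma$, and it is $(C\varepsilon/\lambda)$-Lipschitz.
- The oracle variance is at most $C\varepsilon/p\le\sigma^2$.
- The mean-square Lipschitz constant is at most $C\varepsilon/(\lambda\sqrt p)\le C_3\sigma\sqrt\varepsilon/\lambda$.
- For $\mu_0$ uniform on $[0,\ell]^{31}$, property (i) gives
$$\mathrm{KL}(\mu_0\|\pi)=\lambda\int_{[0,1]^{31}}F+\log\int_{\mathbb R^{31}} e^{-\lambda F}\le C\lambda T\le K .$$

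If $d>31$, multiply both $\pi$ and $\mu_0$ by $\mathcal N(0,L^{-1}I_{d-31})$ and return exact gradients in the new coordinates. By convexity, taking the marginal on the first 31 coordinates does not increase FI.

Let $X$ denote those coordinates of the output. Lemma 2 gives
$$4\varepsilon\,\mathbb P(X\notin\ell\Sigma)\le\mathbb E\|\nabla f(X)\|^2\le\varepsilon+C\varepsilon/\lambda .$$
Once $\lambda$ exceeds a universal constant $\lambda_0$, we have $X/\ell\in\Sigma$ with probability at least $1/2$, for every realization of $F$. Since $\mu_0$ does not depend on that realization, property (iv) applies and yields
$$n\ge\frac{cT}p\ge\frac{cK\sigma^2}{\lambda\varepsilon}.\tag{15}$$

For the mean-Lipschitz class, take $\lambda=\lambda_0$. Assumption 1 holds because $\varepsilon\le c_0L$. For the sample-Lipschitz class, take $\lambda=\max\{\lambda_0,C_3\sigma\sqrt\varepsilon/L\}$, which ensures Assumption 3. Substituting these choices into (15) and combining with the first part proves both bounds. $\square$

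#### B.3.5 Proof of Theorem 1 (optimal complexity)

All the lower bounds follow from Theorem 4. The upper bound in (c) is Theorem 3, since $\sigma^2\ge L$.

For (a), suppose first that $\sigma^2\varepsilon\le L^2$. Then $Q_*\ge K\sigma^2/\varepsilon$, and Theorem 3 applies because Assumptions 2 and 3 imply Assumption 1. If instead $\sigma^2\varepsilon>L^2$, then $KL^2/\varepsilon^2\le KL\sigma/\varepsilon^{3/2}\le Q_*$. Theorem 2 therefore gives
$$Q_{\rm SL}\le Cd\,Q_*\log^2(2Ld/\varepsilon).$$

Under the hypothesis of (b), the third term in Theorem 2 is at most the second. This proves (b) with universal constants. $\square$
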